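# SEQUENTIAL, DISTRIBUTION-FREE CLASSIFICATION OF STATIONARY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequential procedure is given for deciding between two pattern classes whose distributions are unknown and whose observations are dependent. A training record of length $n$ is available from each class. After a delay of at most $g$ steps, observation of one of the two recorded processes is resumed, and the procedure must say which one. It may withhold its decision.

The two error probabilities, averaged over the training record, are at most the specified values $\alpha_1,\alpha_2$ for every $n$ and every stationary source. No density, mixing condition or ergodicity is needed. For every ergodic source with distinct classes, provided $g/n\to0$, the probability of withholding tends to zero. In the limit, the truncated mean number of observations is then no greater than the minimum in Wald's problem with both class distributions known.

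The permissible delay is also determined. Let $\alpha=\min(\alpha_1,\alpha_2)$. For absolutely regular sources the same efficiency is attained when $\limsup g/(n+g)<\alpha$. When this upper limit exceeds $\alpha$, no procedure with the error guarantee is efficient even for all independent binary sources. Efficiency for all ergodic sources is compatible with the guarantee if and only if $g/n\to0$.

## CHAPTER I. INTRODUCTION

### I.1 The Classification Problem

The report [1] seeks a sequential test that is built from training samples alone, meets specified error probabilities, and is as economical as Wald's sequential probability ratio test (SPRT) [2]. Its experiments on electroencephalograms expose the main obstacle. Consecutive responses are dependent, and the tests designed for independent samples made more errors than specified.

Thresholds placed at order statistics can fail completely under dependence. Let $X_t$ be the fractional part of $X_0+ta$, where $X_0$ is uniform and $a>0$ is a small irrational number. This sequence is stationary and ergodic, yet a new value exceeds all of the preceding $n$ with probability at least $1-na$.

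The remedy proposed in [1, Section VI.2] is to apply Wald's thresholds to the density ratio of the sum $S_t$ of the observations. This does not guarantee the error probabilities, even with known densities. For independent $N(0,1)$ observations against independent $N(0,2)$ observations, the ratio is $2^{-1/2}\exp(S_t^2/4t)$. It never reaches a lower threshold below $2^{-1/2}$, and by the law of the iterated logarithm it reaches every upper threshold. The first class is then misclassified with probability one.

The question treated here is whether the aims of [1] can be met when nothing is known about the dependence.

### I.2 Structure of the Problem

Observations lie in a Euclidean space $\mathcal X$. A *source* is a strictly stationary sequence of pairs
$$W_t=(X_t^1,X_t^2),\qquad t\in\mathbb Z,$$
where $X^j$ is the signal of class $j$. The law of $(X^j_1,X^j_2,\dots)$ is $\mu_j$. The *training record* is $W_{-n+1},\dots,W_0$. When class $j$ is true and the *delay* is $u\ge0$, the observations to be classified are
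$$x_1=X^j_{u+1},\quad x_2=X^j_{u+2},\ \dots$$
They thus come from the same realization as the record, as when one patient is observed during one session. Section IV.3 shows that no useful guarantee is possible for an independent realization.

A *test* $\delta$ consists of a stopping time $\tau$ and a result $d\in\{0,1,2\}$, and it may be randomized. The value $d=0$ means no decision. It must be allowed, because the two classes may coincide. A decision requires at least one observation.

Fix $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2<1$, and weights $w_1,w_2>0$ with sum one. Put $\alpha=\min(\alpha_1,\alpha_2)$ and $w=\min(w_1,w_2)$. With $P_j,E_j$ referring to class $j$, the errors, the cost and the truncated cost are
$$e_j=P_j(d=3-j),\qquad c=\sum_jw_jE_j\tau,\qquad c_T=\sum_jw_jE_j\min(\tau,T).$$
When $\mu_1,\mu_2$ are known, Wald's problem is to find
$$V=\inf\{c(\delta):\ P_j(d=0)=0,\ e_j(\delta)\le\alpha_j,\ j=1,2\},\tag{I.1}$$
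the infimum being over tests based on $x_1,x_2,\dots$.

A *procedure* constructs a test from the training record. Its probabilities and expectations include the randomness of the record, as do the error estimates of [1, Chapter II]. Two properties are wanted.

1.) A procedure is *distribution-free for $(n,g)$* if $e_j\le\alpha_j$, $j=1,2$, for every source and every delay $u\le g$.

2.) A sequence of procedures is *efficient* for a source if, at the delays $g_n$,
$$P_j(d=0)\to0\quad(j=1,2),\qquad \limsup_{n\to\infty}c_T\le V\quad\text{for every }T.\tag{I.2}$$

Efficiency is considered only for sources with $\mu_1\ne\mu_2$. The truncation in (I.2) discounts events of vanishing probability. It will be removed under a weak mixing condition.

Total variation distance, the supremum over events, is written $\|\cdot\|$. A source is *absolutely regular* if
$$\beta(q)=E\big\|\mathrm{Law}\big((W_t)_{t\ge q}\mid (W_t)_{t\le0}\big)-\mathrm{Law}\big((W_t)_{t\ge q}\big)\big\|\to0 .$$
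Such a source is ergodic. A source is *independent* if the pairs $W_t$ are independent.

### I.3 Known Methods

Ziv [4] and Gutman [5] studied classification from training sequences for finite-alphabet sources with finite memory. Haghifam, Tan and Khisti [6] and Li and Wang [7] developed sequential versions for independent samples on finite alphabets. Hsu and Shekhar [8] use a trained classifier to obtain a sequential test of specified level on general spaces, again for independent samples. Ryabko and Ryabko [9] classify stationary ergodic processes consistently, but without specified error probabilities.

None of these methods gives specified errors under arbitrary stationary dependence. Related work on prediction is discussed in Sections II.1 and III.1.

### I.4 Approach and Outline

A test is fitted to a short part of the record. The same fitting is repeated at earlier places in the record, and each earlier test is tried on the data that followed it. The decision is withheld if these trials show excess errors.

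Chapter II proves that this check enforces the specified errors for every source, provided the record is long enough relative to the delay (Theorem 1).

Chapter III constructs the fitted test. The resulting procedures are efficient for all absolutely regular sources when $\limsup g_n/(n+g_n)<\alpha$, and for all ergodic sources when $g_n/n\to0$ (Theorem 2).

Chapter IV shows that the constant $\alpha$ cannot be increased (Theorem 3) and that the condition $g_n/n\to0$ cannot be weakened (Theorem 4).

## CHAPTER II. A DISTRIBUTION-FREE CHECK OF THE ERROR PROBABILITIES

### II.1 Introduction

Thresholds based on order statistics are now studied under the name of conformal prediction. For stationary data, Oliveira, Orenstein, Ramos and Romano [10] and Barber and Pananjady [11] bound the excess error in terms of coefficients of dependence.

Gibbs and Candès [12] and Feldman, Ringel, Bates and Romano [13] instead control the long-run error frequency on every sequence by feeding back each outcome. If such a scheme is started at a random time in a stationary record, its frequency bound becomes a bound on a single error probability, with a remainder term.

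The check below has no remainder and tolerates a delay proportional to the length of the record. It rests on a delayed form of an inequality that follows from Kac's recurrence argument [14]. The idea of acting only after a favorable stretch of data also appears in Drucker [15].

### II.2 The Algorithm

A *learning rule* is a measurable map from $h$ consecutive pairs to a randomized test that takes at most $m$ observations. Let $A_s$ be the test it produces from $W_{s-h+1},\dots,W_s$. Let $L_j(s,t)$ be the probability, over the randomization only, that $A_s$ decides $3-j$ when applied to $X^j_{t+1},\dots,X^j_{t+m}$.

Choose a block length $b$, and define the *excess error* of $A_s$ by
$$D(s)=\max_{j=1,2}\ \max_{0\le u\le g}\ \frac1{1-\alpha_j}\Big(\frac1b\sum_{v=0}^{b-1}L_j(s,s+u+v)-\alpha_j\Big)_+ .\tag{II.1}$$
Then $0\le D(s)\le1$, and $D(s)$ is determined by $W_{s-h+1},\dots,W_{s+g+b+m}$.

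Put $G=\lceil(g+b+m)/b\rceil$. Let a positive integer $N$ and a number $\eta>0$ satisfy
$$h+(N+1)b\le n,\qquad \frac GN+\eta\le\frac{\alpha}{1-\alpha}.\tag{II.2}$$
Since $\alpha<1/2$, this implies $G\le N$. Define
$$M(s)=\max_{G\le i\le N}D(s-ib).$$
The procedure has three steps.

1.) Draw $J$ uniformly from $\{0,\dots,b-1\}$ and $U$ uniformly from $(0,\eta)$, independently of each other and of the data.

2.) If $M(-J)>U$, stop with no decision.

3.) Otherwise apply $A_{-J}$ to the observations.

By (II.2) and the choice of $G$, both $M(-J)$ and $A_{-J}$ can be computed from the training record.

### II.3 Probability of Misclassification

**Theorem 1:** Under (II.2), the procedure is distribution-free for $(n,g)$, whatever the learning rule. The probability $p$ of stopping at step 2 satisfies
$$p\le (N/\eta)\,E D(0).\tag{II.3}$$

The proof uses the following lemma.

**Lemma 1:** Let $(D_i)_{i\in\mathbb Z}$ be a stationary real sequence, let $1\le G\le N$, and put $M_i=\max(D_{i-N},\dots,D_{i-G})$. Then for every $x$,
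$$P(D_0>x,\ M_0\le x)\le\frac GN\,P(M_0>x).\tag{II.4}$$

**Proof of Lemma 1:** Let $S$ be the set of $i\in\{1,\dots,\ell\}$ with $D_i>x\ge M_i$. If $i\in S$, then $M_{i'}>x$ for every $i'\in[i+G,i+N]$. In particular, no two members of $S$ differ by a number in $[G,N]$.

Divide $S$ into groups by cutting between neighbors that are more than $N-G$ apart. Within a group, the distance from the first member grows in steps of at most $N-G$. It can neither enter nor jump over $[G,N]$, so it stays below $G$. Hence a group has $r\le G$ members.

The union of the intervals $[i+G,i+N]$ over such a group contains at least $N-G+r\ge rN/G$ integers. The unions belonging to different groups are disjoint. Therefore
$$\frac NG|S|\le\#\{1\le i\le\ell+N:\ M_i>x\}.$$
Take expectations, divide by $\ell$, and let $\ell\to\infty$. ∎

For $0\le x<1$, equality holds in (II.4) for the periodic sequence of $G$ ones and $N$ zeros with uniform phase.

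**Proof of Theorem 1:** Write $D=D(0)$ and $M=M(0)$. By stationarity,
$$p=P(M>U)=\eta^{-1}E\min(M,\eta).$$
Since $EM\le N\,ED$, inequality (II.3) follows.

Fix a delay $u\le g$. Conditioning on $J=v$ and shifting time by $v$ gives
$$e_j=\frac1b\sum_{v=0}^{b-1}E\big[L_j(0,u+v);\,M\le U\big]\le\alpha_j(1-p)+(1-\alpha_j)\,E[D;\,M\le U].\tag{II.5}$$
Separating the cases $D\le U$ and $D>U$,
$$E[D;\,M\le U]\le E\min(D,\eta)+P(D>U,\ M\le U).$$
The variable $D$ has the same law as $D(-Gb)$, which is at most $M$. So the first term is at most $\eta p$. Lemma 1, applied to $D_i=D(ib)$ conditionally on $U$, bounds the second term by $(G/N)p$. Thus
$$e_j\le\alpha_j(1-p)+(1-\alpha_j)\frac{\alpha}{1-\alpha}\,p\le\alpha_j.\qquad∎$$

The check need not detect every failure of the learning rule. Under stationarity, undetected failures are followed by enough withheld decisions to compensate for them.

## CHAPTER III. THE ESTIMATED SEQUENTIAL TEST

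### III.1 Introduction

By (II.3), the check rarely intervenes if $N/\eta$ is bounded and $ED(0)$ is small. It remains to find a learning rule with small excess error and nearly minimal cost. The rule used here divides $\mathcal X$ into bins and solves Wald's problem for the observed frequencies of strings of bins.

Since the ergodic theorem has no uniform rate, for general ergodic sources the fineness of the bins is chosen from the data by exponential weighting [18]. Converting an on-line scheme into a single forecast by averaging over its starting time is a standard device in ergodic prediction; see Algoet [16]. Uziel and El-Yaniv [17] obtain optimal long-run loss under a long-run constraint for ergodic processes, with the constraint holding in the limit.

### III.2 Presentation of the Learning Rule

Let $\mathcal P_1,\mathcal P_2,\dots$ be successively finer finite partitions of $\mathcal X$ that generate the Borel sets, each with at least two bins. The *level-$k$ word* of class $j$ at time $t$ lists the bins of $\mathcal P_k$ that contain $X^j_{t+1},\dots,X^j_{t+k}$. Let

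- $\omega_k$ be the number of possible words, so that $\omega_k\ge k$;
- $\pi^j_k$ be the law of a word of class $j$;
- $F^j_k(t)$ be the empirical distribution of the $b$ words at times $t,\dots,t+b-1$.

A *level-$k$ test* is a randomized test that sees only the bins of $\mathcal P_k$ and always decides within $k$ observations. It is a mixture of finitely many nonrandomized tests, and it is also a test of every higher level.

Fix a highest level $K$, and put $m=K$. For $k\le K$, let $A_{s,k}$ be a level-$k$ test of least cost among those with errors at most $\alpha_1,\alpha_2$. Here cost and errors are computed under the distributions $F^j_k(s-b-K)$, so this is a finite linear program. If it is infeasible, $A_{s,k}$ stops at once with no decision. The change in frequencies after fitting is measured by
$$\Delta_k(s)=\max_j\max_{0\le u\le g}\big\|F^j_k(s+u)-F^j_k(s-b-K)\big\|.\tag{III.1}$$

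The learning rule is $A_s=A_{s,\hat k}$, where the level $\hat k$ is chosen in one of two ways.

*Fixed level.* Take $\hat k=K$. Then $h=b+K$ suffices.

*Weighted level.* Fix an integer $R$, and put $\lambda_k(s)=\frac12\big(k^{-1}+\Delta_k(s)\big)$. Draw $r$ uniformly from $\{0,\dots,R-1\}$. Choose $\hat k=k\in\{1,\dots,K\}$ with probability proportional to
$$\exp\Big(-\gamma\sum_{i=1}^r\lambda_k(s-iGb)\Big),\qquad\gamma=\sqrt{8(\log K)/R}.\tag{III.2}$$
Only data up to time $s$ enter (III.2), and $h=RGb+b+K$ suffices. The choice of $r$ and $\hat k$ is part of the randomization of $A_s$.

### III.3 Convergence to Wald's Minimum

**Theorem 2:** Let the delays $g_n$ be given.

(a) If $\limsup g_n/(n+g_n)<\alpha$, there are procedures, distribution-free for $(n,g_n)$ for every $n$, that are efficient for every absolutely regular source. For sources with $\beta(q)\log q\to0$, they also satisfy $\limsup c\le V$.

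(b) If $g_n/n\to0$, there are procedures, distribution-free for $(n,g_n)$ for every $n$, that are efficient for every ergodic source.

In both parts the limits hold uniformly over the delays $u\le g_n$.

One observation and two lemmas are needed. Suppose the source is ergodic and $\mu_1\ne\mu_2$. Some word has different probabilities in the two classes. By the ergodic theorem, counting that word gives a test $\delta^\circ$ with a fixed number $m^\circ$ of observations and both errors at most $\alpha/2$.

Suppose a test always decides and has errors at most $\alpha_j+y$, where $y\ge0$. Replacing it by $\delta^\circ$ with probability $x$ raises each expected sample size by at most $xm^\circ$ and gives
$$e_j\le\alpha_j+y-x\alpha/2.\tag{III.3}$$

**Lemma 2:** For an ergodic source with $\mu_1\ne\mu_2$, $V$ is finite. For each $\varepsilon>0$ there is a test of some level $k_0$ with $e_j<\alpha_j$, $j=1,2$, and $c<V+\varepsilon$.

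**Proof of Lemma 2:** The test $\delta^\circ$ shows that $V\le m^\circ$. Start from a test admitted in (I.1) with cost below $V+\varepsilon$. By (III.3) with small $x$, both error inequalities can be made strict. Forcing a decision at a sufficiently late time $T$ preserves all three strict inequalities.

The resulting test is described by Borel functions $\phi_t(x_1,\dots,x_t)$, $t\le T$. They give the probabilities of continuing, deciding 1 and deciding 2 when stage $t$ is reached. Replace $\phi_t$ by its conditional expectation under $(\mu_1+\mu_2)/2$ given the $\mathcal P_k$-bins of $x_1,\dots,x_t$. For $k\ge T$ this defines a level-$k$ test. By martingale convergence and bounded convergence, its errors and cost tend to those of the former test as $k\to\infty$. ∎

Let $\rho_k(\ell)$ be the larger, over the two classes, of the expected distances between $\pi_k^j$ and the empirical distribution of $\ell$ consecutive words. Put
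$$\Gamma_k=\max_j\ \max_{-b-K\le t\le g}\|F^j_k(t)-\pi^j_k\|.$$
Then $\Delta_k(0)\le2\Gamma_k$, and $\Gamma_k$ is nondecreasing in $k$.

**Lemma 3:** For all positive integers $\ell$ and $q$,
$$E\Gamma_k\le\frac{4\ell}b+\frac{2(g+2b+K)}b\,\rho_k(\ell),\tag{III.4}$$
$$\rho_k(\ell)\le\beta(q)+\sqrt{(q+k)\omega_k/\ell}.\tag{III.5}$$

**Proof of Lemma 3:** The words entering $\Gamma_k$ occupy $g+2b+K$ consecutive times. Cut these into pieces of length $\ell$ and a remainder. A block of $b$ times consists of whole pieces and at most $2\ell$ other times. The distance of its empirical distribution from $\pi_k^j$ is therefore at most $2\ell/b$ plus $\ell/b$ times the sum of the distances of all the pieces. This bound is the same for every block. Taking expectations and adding over the classes proves (III.4).

For (III.5), fix a class and a word $C$. Let $I_t$ indicate that the word at time $t$ is $C$, and put
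$$\xi_t=I_t-E[I_t\mid W_s,\ s\le t-q].$$
Then $E\xi_t^2\le\pi^j_k(C)$, and $E\xi_t\xi_{t'}=0$ when $|t-t'|\ge q+k$. The average of $\ell$ consecutive $\xi_t$ thus has expected absolute value at most $\sqrt{2(q+k)\pi^j_k(C)/\ell}$. By the Cauchy–Schwarz inequality, half the sum over $C$ is at most the second term of (III.5). The conditional law of each word has expected distance at most $\beta(q)$ from $\pi^j_k$, which accounts for the first term. ∎

**Proof of Theorem 2:** The parameters below satisfy (II.2) for all large $n$, so Theorem 1 applies. For the finitely many other $n$, let the procedure always withhold its decision. It is first shown that in both cases $N/\eta$ is bounded and
$$\hat k\to\infty\ \text{in probability},\qquad E\Delta_{\hat k}(0)\to0,\qquad E\Gamma_k\to0\ \text{for each fixed }k.\tag{III.6}$$

*Parameters for (a).* Use the fixed level. Put $b=\lceil\zeta n\rceil$ and $N=\lfloor n/b\rfloor-3$, and let $K$ be the largest $k$ with $\omega_k\le\log b$. The first condition of (II.2) holds, and
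$$G/N\le(g_n+3b)/(n-4b).$$
The hypothesis says that $\limsup g_n/n<\alpha/(1-\alpha)$. So the second condition holds for large $n$ if the constants $\zeta,\eta>0$ are small enough. Lemma 3 with $\ell=\lceil b^{1/2}\rceil$ and $q=\lceil b^{1/4}\rceil$ gives
$$E\Gamma_K=O\big(\beta(\lceil b^{1/4}\rceil)+b^{-1/9}\big).\tag{III.7}$$
This implies (III.6).

*Parameters for (b).* Use the weighted level, with
$$b=\big\lceil\sqrt{n(g_n+1)}\,\big\rceil,\quad R=\big\lfloor\sqrt{n/b}\,\big\rfloor,\quad K=\min(R,b),\quad\eta=\frac{\alpha}{2(1-\alpha)},\quad N=\lceil3/\eta\rceil .$$
Then $b,R,K\to\infty$, eventually $G\le3$, and $h+(N+1)b=o(n)$. Hence (II.2) holds for large $n$. For fixed $k$ the ergodic theorem gives $\rho_k(\ell)\to0$, so $E\Gamma_k\to0$ by (III.4) with $\ell=\lceil b^{1/2}\rceil$.

The following bound is used [18, Theorem 2.2]. For any $R$ loss vectors in $[0,1]^K$, exponential weighting with rate $\sqrt{8(\log K)/R}$ has total loss at most that of the best index plus $\sqrt{R(\log K)/2}$.

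Apply it to the vectors $\lambda(0),\lambda(Gb),\dots,\lambda((R-1)Gb)$. By stationarity, the expected loss in round $r+1$ equals $E[\lambda_{\hat k}(0)\mid r]$. Averaging over $r$ gives, for each $k\le K$,
$$E\big[\hat k^{-1}+\Delta_{\hat k}(0)\big]\le k^{-1}+2E\Gamma_k+\sqrt{2(\log K)/R}.$$
Letting $n\to\infty$ and then $k\to\infty$ proves (III.6).

*Completion of the proof.* The errors of $A_{0,k}$ are at most $\alpha_j$ under the fitted frequencies. Its errors under $F^j_k(u)$ are therefore at most $\alpha_j+\Delta_k(0)$ for every $u\le g_n$. Averaging over $\hat k$ gives
$$ED(0)\le E\Delta_{\hat k}(0)/(1-\max_j\alpha_j)\to0,$$
and so $p\to0$ by (II.3).

Fix $\varepsilon>0$ and take the test of Lemma 2. Let $\Omega$ be the event that $\hat k\ge k_0$ and that the three strict inequalities of that lemma also hold under the fitted frequencies. They hold whenever $\Gamma_{k_0}$ is below a positive constant, so $P(\Omega)\to1$. On $\Omega$ the linear program is feasible and its value is below $V+\varepsilon$.

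Shift time by $J$ as in (II.5). At every delay $u\le g_n$,
$$P_j(d=0)\le p+P(\Omega^c),\qquad c_T\le V+\varepsilon+T\big(P(\Omega^c)+E\Delta_{\hat k}(0)\big).\tag{III.8}$$
This proves efficiency in both parts.

Finally, in (a) one has $c=c_K$ and $K\le\log b$. Markov's inequality gives $P(\Omega^c)=O(E\Gamma_K)$. If $\beta(q)\log q\to0$, then $K\,E\Gamma_K\to0$ by (III.7), and (III.8) with $T=K$ gives $\limsup c\le V$. ∎

### III.4 Independent Observations

Consider independent, identically distributed observations and an SPRT whose thresholds lie on either side of one. The Wald–Wolfowitz theorem [3] states that it minimizes both expected sample sizes among tests that always decide and have finite expected sample sizes and no larger errors.

**Corollary:** Let the source be independent with $\mu_1\ne\mu_2$, and suppose that such an SPRT, with stopping time $\tau^*$, has errors exactly $\alpha_1,\alpha_2$. Then the procedures of Theorem 2(a) satisfy $E_j\tau\to E_j\tau^*$ for both classes.

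**Proof:** The record is independent of the observations and can be regarded as randomization. Replace "no decision" by decision 1, taking one observation if none was taken. Restore the error bounds by (III.3) with $x\to0$. Each expected sample size rises by at most $o(1)$, so the Wald–Wolfowitz theorem gives $\liminf E_j\tau\ge E_j\tau^*$. Theorem 2(a) gives $\limsup\sum_jw_jE_j\tau\le V\le\sum_jw_jE_j\tau^*$. Both limits follow. ∎

Protection against every stationary form of dependence thus costs no observations in the limit when the samples are in fact independent.

### III.5 Thresholds Based on Order Statistics

The proof of Theorem 1 uses only that the losses are shift-invariant functions of the stated data, lie in $[0,1]$, and vanish when the decision is withheld. It therefore applies to a single threshold for a scalar stationary sequence.

Let $A_s$ be the $\lceil(1-\alpha)b\rceil$-th smallest of $X_{s-b+1},\dots,X_s$. Let $L(s,t)$ indicate $X_{t+1}>A_s$, and let withholding mean the threshold $+\infty$. Under (II.2), each of $X_1,\dots,X_{g+1}$ exceeds the checked threshold with probability at most $\alpha$.

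Suppose further that the sequence is ergodic and $\limsup g_n/(n+g_n)<\alpha$, and take $b,N,\eta$ as in Theorem 2(a). The proof of (III.4) applies to the supremum distance between distribution functions. The Glivenko–Cantelli theorem for ergodic sequences then gives $ED(0)\to0$. The checked threshold is therefore the ordinary order statistic with probability tending to one.

## CHAPTER IV. LIMITS ON THE DELAY AND THE TRAINING LENGTH

This chapter shows that the two conditions of Theorem 2 are the correct ones. Only the error bounds at the delay $g_n$ itself are used.

### IV.1 The Critical Delay

**Theorem 3:** Suppose a sequence of procedures is distribution-free for $(n,g_n)$ and efficient for every independent source whose observations take two given values. Then
$$\limsup g_n/(n+g_n)\le\alpha.$$

Two lemmas precede the proof. In both, $\mu_1\ne\mu_2$ come from an ergodic source, and $\delta_n$ are tests based on $x_1,x_2,\dots$ with
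$$\limsup e_j(\delta_n)\le\alpha_j,\qquad P_j(d=0)\to0\qquad(j=1,2).\tag{IV.1}$$

**Lemma 4:** If $\limsup c_T(\delta_n)\le C$ for every $T$, then $V\le C$.

**Proof of Lemma 4:** Fix a large $T$. By Markov's inequality, $\limsup P_j(\tau>T)\le C/(wT)$. Stop $\delta_n$ by time $T$, take at least one observation, and decide 1 whenever no decision has been reached. For large $n$ the errors are at most $\alpha_j+y$ with $y=(C+1)/(wT)$, and the cost is at most $C+o(1)$. Applying (III.3) with $x=2y/\alpha$ gives $V\le C+2ym^\circ/\alpha$. Let $T\to\infty$. ∎

For an independent source, the record can be treated as randomization. The same is true up to a vanishing total variation error for an absolutely regular source with $g_n\to\infty$. In these cases Lemma 4 shows that no procedure meeting the error bounds can satisfy (I.2) with a number smaller than $V$.

**Lemma 5:** Suppose that $\limsup c_T(\delta_n)\le V$ for every $T$, and that the two laws of $x_1$ are at distance less than $1-\alpha_1-\alpha_2$. If $P_1(x_1\in B)=0$, then
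$$P_2\big(x_1\in B,\ (\tau,d)\ne(1,2)\big)\to0 .$$

**Proof of Lemma 5:** Call the distance $\sigma$. A test admitted in (I.1) has $P_1(\tau=1,d=2)\le\alpha_1$ and $P_1(\tau=1,d=1)\le\alpha_2+\sigma$. Hence $V\ge1+w_1(1-\alpha_1-\alpha_2-\sigma)>1$.

Pass to any subsequence on which
$$P_2(x_1\in B,\ \tau\ge2)\to y,\qquad P_2(x_1\in B,\ \tau=1,\ d=1)\to z .$$
Change $\delta_n$ so that it decides 2 as soon as it observes $x_1\in B$. This leaves $e_1$ unchanged. In the limit it lowers $e_2$ by at least $z$, and it lowers $c_T$ by at least $w_2y$ when $T\ge2$.

Next, with probability $z$, use instead the test that takes one observation and decides 1. The new tests still satisfy (IV.1). By Lemma 4,
$$V\le(1-z)(V-w_2y)+z .$$
Since $V>1$, it follows that $y=z=0$. The remaining possibility, $d=0$, has vanishing probability. ∎

**Proof of Theorem 3:** Call the two values 0 and 1, and fix $0<\varepsilon<1-\alpha_1-\alpha_2$. For $a\in\{0,1\}$, let $\Sigma^a$ be the following independent source. Class 1 always equals $a$. Class 2 equals $1-a$ with probability $\varepsilon$ and $a$ otherwise.

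Let $r_n(a)$ be the probability that the $n$-th procedure, trained on $\Sigma^a$ and shown $x_1=1-a$, decides 2 at once. Lemma 5 gives $r_n(a)\to1$.

Now form a source that alternates between $\Sigma^0$ and $\Sigma^1$ in stretches of length $n+g_n$, with uniform phase. It is stationary. With probability $(g_n+1)/(n+g_n)$, time 0 occupies one of the positions $n,\dots,n+g_n$ of its stretch. The whole record then comes from one $\Sigma^a$, while time $g_n+1$ lies in the next stretch, where class 1 equals $1-a$. Consequently
$$\alpha_1\ge\frac{g_n+1}{n+g_n}\,\min_a r_n(a).$$
Exchanging the classes gives the corresponding bound for $\alpha_2$. ∎

### IV.2 Ergodic Sources

**Theorem 4:** Suppose a sequence of procedures is distribution-free for $(n,g_n)$ and efficient for every ergodic source. Then $g_n/n\to0$.

The proof constructs one ergodic source on which the procedures, for infinitely many $n$, stop after one observation with probability bounded away from zero. The next lemma shows that this is incompatible with efficiency. Let $V_\theta$ be the value (I.1) for independent Bernoulli observations with parameter $\frac12-\theta$ in class 1 and $\frac12+\theta$ in class 2.

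**Lemma 6:** Let $f_0>0$. For all sufficiently small $\theta>0$, no test for this Bernoulli problem satisfies all of
$$e_j\le\alpha_j+\theta,\quad P_j(d=0)\le\theta\quad(j=1,2),\qquad c\le V_\theta+\theta,\qquad P_2(\tau=1,d=2)\ge f_0 .$$

**Proof of Lemma 6:** Let $I_\theta$ be the Kullback–Leibler divergence per observation, which is the same in both directions. For probability vectors put
$$H(p,q)=w_1\mathrm{KL}(p\|q)+w_2\mathrm{KL}(q\|p),\qquad H^*=H\big((\alpha_1,1-\alpha_1),(1-\alpha_2,\alpha_2)\big).$$
Consider the SPRT with Wald's thresholds for errors slightly below $\alpha_1,\alpha_2$. Its overshoot tends to zero with $\theta$, so Wald's formulas for its errors and expected sample sizes [2] become exact in the limit. Hence $\limsup_{\theta\to0}I_\theta V_\theta\le H^*$.

Suppose that tests as in the statement exist along a sequence $\theta\to0$. Sort their results into three events: decision 2 at time 1, decision 2 later, and all else. The probabilities of the first event in the two classes differ by at most $2\theta$. Along a subsequence, the two laws therefore converge to
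$$p=(f,\ a_1-f,\ 1-a_1),\qquad q=(f,\ 1-a_2-f,\ a_2),$$
with $f\ge f_0$ and $a_j\le\alpha_j$.

By Wald's identity and the data processing inequality, $I_\theta c$ is at least the value of $H$ at the two laws. Lower semicontinuity gives $H(p,q)\le H^*$.

Since $f>0$ and $a_1<1-a_2$, the first two coordinates of $p$ are not proportional to those of $q$. Merging them therefore strictly decreases $H$. The merged value is at least $H^*$, because $a_j\le\alpha_j$. This is a contradiction. ∎

**Proof of Theorem 4:** Suppose that $g_n\ge\kappa n$ for all $n$ in an infinite set $\mathcal N$, where $\kappa>0$. Put $f_0=(1-e^{-\kappa})/32$. Choose $\theta$ as in Lemma 6, with $3\theta<1-\alpha_1-\alpha_2$. Then choose $T$ and positive numbers $\varepsilon_k$, with $1/\varepsilon_k$ an integer, so that
$$\frac{V_\theta}{wT}\le\frac\theta3,\qquad\varepsilon:=\sum_{k\ge1}\varepsilon_k\le\frac{\theta}{3T^2}.\tag{IV.2}$$

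*Step 1. The source.* By a Borel isomorphism, identify $\mathcal X$ with $\{0,1\}\times[0,1)^{\mathbb N}$. Write an observation as $(y,z_1,z_2,\dots)$. The $y$-coordinates are independent Bernoulli variables as in Lemma 6.

Feature $z_k$ is specified by an integer $n_k$ and a set $B_k\subset[0,1)$ of measure $\varepsilon_k$. It is driven by a stationary Markov chain with two modes, common to both classes, which switches with probability $1/(2n_k)$ at each step. Given the modes, all values of the feature are independent, with these laws:

| | class 1 | class 2 |
|---|---|---|
| mode 0 | uniform off $B_k$ | uniform on $[0,1)$ |
| mode 1 | uniform on $B_k$ | uniform on $B_k$ |

The features are independent of one another and of the $y$-coordinates. The resulting source $\Sigma$ is a product of mixing processes, so it is ergodic. Its value (I.1) is at most $V_\theta$.

Let $\Sigma_k$ be the source obtained by replacing all features after the $k$-th with independent uniform variables. Let $\Sigma_k^0$ be $\Sigma_k$ with feature $k$ held in mode 0. The source $\Sigma_k^0$ does not depend on $n_k$.

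*Step 2. Choice of the parameters.* The sets are chosen at random, a device familiar from the slow-convergence theorem of Devroye [19]. Put $n_0=1$. Given $n_{k-1}$, divide $[0,1)$ into $2^k(2n_{k-1}+1)^2$ equal cells, and divide each cell into $1/\varepsilon_k$ equal parts. Form $B_k$ by selecting one part of each cell, uniformly and independently of all other selections.

For each value of $(B_1,\dots,B_k)$, the source $\Sigma^0_k$ is absolutely regular, since it is driven by a finite, irreducible, aperiodic chain. Its two laws of one observation are at distance at most $2\theta+\varepsilon\le3\theta$. The event $z_k\in B_k$ has probability zero in class 1 and $\varepsilon_k$ in class 2.

Along $\mathcal N$ the delay tends to infinity. The record may thus be replaced by an independent copy at a vanishing cost in total variation, and Lemma 5 applies. There are finitely many values of $(B_1,\dots,B_k)$. So some $n_k\in\mathcal N$ with $n_k>n_{k-1}$ makes the $n_k$-th procedure satisfy, for all of them,
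$$P_2\big(\tau=1,\ d=2\ \big|\ x_1\text{ has }z_k\in B_k\big)\ge\tfrac12\qquad\text{under }\Sigma_k^0 .\tag{IV.3}$$

*Step 3. Early decisions.* Let $n=n_k$. Under $\Sigma_k$, consider the event that feature $k$ is in mode 0 throughout the record and in mode 1 at time $g_n+1$. Its probability is
$$\frac12\Big(1-\frac1{2n}\Big)^{n-1}\cdot\frac{1-(1-1/n)^{g_n+1}}2\ \ge\ \frac{1-e^{-\kappa}}8=4f_0 .$$
Given this event, the record and the first class 2 observation have exactly the conditional law in (IV.3). Thus $P_2(\tau=1,d=2)\ge2f_0$ under $\Sigma_k$.

This probability involves only $2n_k+1$ values of each feature. For $i>k$, the values of feature $i$ fall in independent, uniformly distributed cells, whatever the modes. The cells are distinct with probability at least $1-2^{-i}$. When they are distinct, averaging over $B_i$ makes the positions within the cells independent and uniform.

Averaged over the sets, $P_2(\tau=1,d=2)$ under $\Sigma$ is therefore at least $2f_0-2^{-k}$ for the $n_k$-th procedure. By the reverse Fatou lemma, the sets can be fixed so that
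$$P_2(\tau=1,\ d=2)\ge f_0\quad\text{under }\Sigma\text{, for infinitely many }n.\tag{IV.4}$$

*Step 4. The contradiction.* Form a test for the Bernoulli problem as follows. As randomization, generate from $\Sigma$ a record together with the $z$-coordinates of the class 2 observations at delay $g_n$. Attach the given Bernoulli observations as $y$-coordinates, and run the $n$-th procedure. Stop with no decision if it has not stopped by time $T$.

In class 2 this reproduces the truncated procedure under $\Sigma$. In class 1 it does so within total variation $T\varepsilon$, since given the modes the two laws of $z_k$ are at distance at most $\varepsilon_k$.

The error bounds and efficiency for $\Sigma$ now show that the new test has
$$e_j\le\alpha_j+T\varepsilon,\qquad P_j(d=0)\le\frac{V_\theta}{wT}+T\varepsilon+o(1),\qquad c\le V_\theta+T^2\varepsilon+o(1).$$
Together with (IV.2) and (IV.4), these inequalities contradict Lemma 6. ∎

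### IV.3 Records of Fixed Length

It was anticipated in [1, Section VII.1] that a limited record limits the attainable error rate. The next bound makes this quantitative for distribution-free procedures.

**Theorem 5:** If a procedure is distribution-free for $(n,g)$, then for every independent source and every $T\ge1$,
$$P_2(d=2,\ \tau\le T)\le\alpha_1\,\frac{n+2g+T}{g+1}.$$

**Proof:** Alternate $n+g$ pairs from the given source with $g+T$ pairs whose two coordinates are exchanged, and choose the phase uniformly. With probability $(g+1)/(n+2g+T)$, time 0 occupies one of the positions $n,\dots,n+g$ of a stretch of the first kind. The record then has its original law, and the first $T$ class 1 observations have the original law of class 2. The bound $e_1\le\alpha_1$ for this stationary source is the assertion. ∎

Even without delay, reaching the correct decision 2 half of the time within $T$ observations requires $n+T\ge1/(2\alpha_1)$.

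The same construction explains why the observations must continue the recorded process. Suppose the errors were guaranteed for observations from an independent realization of the source. Take both kinds of stretch equally long, and let this length tend to infinity. With probability tending to $1/4$, the record lies in a stretch of the first kind and the first $T$ observations lie in one of the second kind. Since $T$ is arbitrary, every independent source would have $P_2(d=2)\le4\alpha_1$, however large $n$ might be.

## CHAPTER V. CONCLUSION

### V.1 Concluding Remarks

Stationarity alone suffices for specified error probabilities in sequential classification, provided that the observations continue the recorded process and that a decision may be withheld. For ergodic sources and delays of order $o(n)$, the guarantee is compatible with Wald's minimum cost in the sense of (I.2). For absolutely regular sources this remains true for delays up to any fixed fraction, less than one, of
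$$\frac{\alpha}{1-\alpha}\,n,$$
and the constant cannot be increased. At an error level of five percent, the record must be slightly more than nineteen times as long as the delay.

The guarantee is an average over training records, and it does not cover nonstationary sources. The efficiency statements are limits at fixed error probabilities. No experiments are reported.

### V.2 Suggestions for Future Work

i) Theorems 2 and 3 leave open the boundary case $\limsup g_n/(n+g_n)=\alpha$.

ii) The value $V$ refers to tests that use only the new observations. When the record remains informative about those observations, a test that also forecasts them from the record may cost less. That comparison has not been made here.

iii) The linear programs of Chapter III grow rapidly with the level. Theorem 1 accepts any learning rule, including a truncated form of the random bin SPRT of [1]. It would be useful to know how often the check withholds a decision when such simpler rules are applied to real records.
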